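# HOW MANY CHANGE POINTS CAN BE ESTIMATED IN INVERSE REGRESSION? A SHARP THRESHOLD FOR CAUCHY AND EXPONENTIAL KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the parametric theory of change point estimation in inverse regression extends when the number of change points grows with the sample size $n$. We treat step and kink functions whose gaps and change sizes are at least $n^{-o(1)}$, observed in Gaussian noise through a Hammerstein operator with a kernel of Cauchy or exponential type. The answer depends only on Carleson's interpolation constant $\delta$ of the change points. If $\delta\ge n^{-1/4+\eta}$ for some $\eta>0$, penalized least squares counts the change points correctly, and each estimated location is asymptotically normal with an explicit, optimal rate exponent. If $\delta\le n^{-1/4-\eta}$, some location cannot be estimated at any polynomial rate. For monotone step functions and convex kink functions the breakdown is then total: the data determine neither the number of change points nor, to polynomial accuracy, any single one of them. For Cauchy type kernels, including the relaxation time spectrum transform of rheology, the critical number of change points is an explicit ratio of elliptic integrals times $\log n$.

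*Key words and phrases:* Statistical inverse problems, change point analysis, lower bounds, asymptotic normality, Blaschke products, Gaussian quadrature, Hammerstein integral equations.

## 1 Introduction

Suppose that we observe

$$Y_i=(Hf)(x_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad (Hf)(x)=\int_a^b\varphi(x,y)\,\mathrm L(f(y),y)\,dy, \tag{1.1}$$

where $f$ is a step function or a continuous piecewise linear function with change points $\tau_1<\dots<\tau_k$. For fixed $f$, Frick, Hohage, and Munk (2014), extending Boysen, Bruns, and Munk (2009), proved that $\ell_0$-penalized least squares finds $k$ and gives $\sqrt n$-consistent, asymptotically normal locations. They pointed out that ill-posedness then enters through the asymptotic variance and not through the rate.

This cannot persist when $k$ grows. We find the point at which it ends for two classes of kernels. These contain the operator of their rheology application, as well as Gaussian convolution and product kernels.

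The kernel determines a distance $\rho$ on $[a,b]$, given in (2.1). Put

$$\beta_j=\prod_{i\ne j}\rho(\tau_i,\tau_j),\qquad \delta=\min_j\beta_j . \tag{1.2}$$

The number $\delta$ is the constant in the interpolation theorem of Carleson (1958). For Gaussian errors, a regular design, and gaps and change sizes at least $n^{-o(1)}$, we prove the following.

* If $n\delta^4$ grows like a power of $n$, consistent selection and asymptotic normality of the locations persist. The error of $\hat\tau_j$ is $n^{-1/2+o(1)}\beta_j^{-2}$, and this exponent is optimal at every signal and for every $j$.
* If $n\delta^4$ decays like a power of $n$, the worst change point cannot be located at a polynomial rate. If all changes have the same sign, then no change point can. This includes isolated ones, for which the asymptotic variance formula may still predict $n^{-1/2+o(1)}$.
* The largest number of change points compatible with the first regime is asymptotic to $c\log n$ for Cauchy type kernels, with $c$ given in (4.1). It is $\log n/(4\log\log n)$ for exponential type kernels.

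The lower bounds are local. We construct an alternative with at most $k$ change points that no test can distinguish from the given signal.

The closest earlier results concern point masses. For Fourier data, Moitra (2015) found the sharp separation needed for stable recovery. Batenkov, Goldman, and Yomdin (2021) obtained nodewise minimax rates for a cluster at small noise, with constants depending on the number of nodes. For mixtures, Heinrich and Kahn (2018) showed how superfluous atoms slow down estimation, and Wu and Yang (2020) used moments and Gaussian quadrature to obtain optimal rates.

Gassiat and Naulet (2026) recently determined the error exponent for counting separated Gaussian mixture components, up to a factor $e^{O(k)}$. This yields a mixture analogue of our counting threshold for exponential kernels. For Cauchy kernels, however, the critical $k$ has order $\log n$, so a factor $e^{O(k)}$ is a power of $n$ and would conceal both the rates and the threshold. Our bounds lose only $n^{o(1)}$, hold for each admissible configuration, and allow a nonlinear link $\mathrm L$.

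Several tools come from approximation theory. Blaschke products are extremal in width problems for analytic functions (Fisher and Micchelli (1980)). The conformal modulus in (4.1) governs rational approximation of Markov functions (Gonchar (1978)) and singular values of Cauchy matrices (Beckermann and Townsend (2017)). Our majorization argument for quadrature errors adapts that of Markov and Stieltjes (see Karlin and Studden (1966)).

Section 2 fixes the setting and Section 3 states the main results. Section 4 treats the two kernel classes. All proofs are in the supplement below.

## 2 Definitions and assumptions

### 2.1 Notations

We write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. For a signed measure $\mu$ with total variation $\|\mu\|$, let $\Phi\mu(x)=\int\varphi(x,y)\,d\mu(y)$. We abbreviate $\mathrm L(f(y),y)$ to $\mathrm L(f)$.

Throughout, **$X\lesssim Y$ means $X\le n^{o(1)}Y$**, uniformly in the indices, points and functions involved. Constants $c,C$ do not depend on $n$, and $n$ is taken large.

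### 2.2 Step and kink functions

Fix $m\in\{0,1\}$ and $M>0$. The class $\mathbf F_k$ consists of the step functions ($m=0$), or the continuous piecewise linear functions ($m=1$), with at most $k$ change points and

$$\max\big(|f(a)|,\|f^{(m)}\|_\infty\big)\le M .$$

Let $\mathbf F_\infty=\bigcup_k\mathbf F_k$, and let $\mathcal J(f)$ be the set of change points of $f$. The jump of $f^{(m)}$ at $\tau_j$ is denoted by $c_j$. With $\tau_0=a$ and $\tau_{k+1}=b$, the intervals $[\tau_i,\tau_{i+1}]$ are called *gaps*.

### 2.3 Assumptions on the model

**Assumption A** (Error). The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables.

**Assumption B** (Design). The $x_i$ are nonrandom points of a compact interval $I$. Their empirical distribution function is uniformly within $o((\log n)^{-3})$ of that of a density $s$ bounded away from zero and infinity. We write $\|\cdot\|_s$ for the norm of $L^2(s\,dx)$.

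Independent draws from $s$ satisfy this almost surely.

**Assumption C** (Signal). The function $f=f_n$ has exactly $k=k_n\ge1$ change points and satisfies the bound in Section 2.2 with a fixed $M_0<M$. All gap lengths and all $|c_j|$ are $\gtrsim1$.

In particular $k\lesssim1$.

### 2.4 Integral operator

**Assumption D** (Operator). We have $\mathrm L\in C^2(\mathbb R\times[a,b])$ with $\partial_1\mathrm L\neq0$ everywhere, and

$$\varphi(x,y)=\frac{\varphi_1(x)\varphi_2(y)}{v(y)-u(x)}\ \ \text{(Cauchy type)}\qquad\text{or}\qquad \varphi(x,y)=\varphi_1(x)\varphi_2(y)e^{u(x)v(y)}\ \ \text{(exponential type)}.$$

Here $\varphi_1,\varphi_2,u,v$ are smooth, and $\varphi_1,\varphi_2,u',v'$ do not vanish. For the Cauchy type, $u(I)$ and $v([a,b])$ are disjoint.

After an affine change of $u$, compensated in $v$ and $\varphi_2$, we have $u(I)=[-1,1]$. For the Cauchy type, define $w(y)\in(-1,1)$ by $v=(w+w^{-1})/2$. For the exponential type, put $w=v/R$ with $R=\log n/\log\log n$. In both cases $|w|\le r_0<1$ for a constant $r_0$, and we set

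$$\rho(y,z)=\frac{|w(y)-w(z)|}{1-w(y)w(z)}. \tag{2.1}$$

This is a metric, and $c|y-z|/\log n\le\rho(y,z)\le C|y-z|$.

**Definition 2.1.** *With $\delta$ as in (1.2), the signal is* ***subcritical*** *if $\delta\ge n^{-1/4+\eta}$, and* ***supercritical*** *if $\delta\le n^{-1/4-\eta}$, for some fixed $\eta\in(0,1/4)$ and all large $n$.*

## 3 Estimate and asymptotic results

Assumptions A–D are in force from now on.

### 3.1 Below the threshold

**Estimate.** Let $\hat f$ minimize $\|Y-Hg\|_n^2+\lambda_n\,\sharp\mathcal J(g)$ over $g\in\mathbf F_\infty$, and let $\hat\tau_j$ be its ordered change points.

Parametrize $f$ by its first piece, the $c_j$ and the $\tau_j$. This gives $d=2k+m+1$ parameters. As in Frick, Hohage, and Munk (2014), let $V$ be the Gram matrix in $L^2(s\,dx)$ of the partial derivatives of $Hf$. Let $s_j^2$ be the diagonal entry of $\sigma^2V^{-1}/n$ belonging to $\tau_j$.

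**Proposition 3.1.** *If $\delta\ge n^{-1/2}$, then $V$ is nonsingular and $s_j=n^{-1/2+o(1)}\beta_j^{-2}$, uniformly in $j$.*

**Theorem 3.2.** *Let $f$ be subcritical, and suppose that $n\lambda_n/\log n\to\infty$ and $\lambda_n\le n^{-1+\eta}$. Then:*

*(i) $P(\sharp\mathcal J(\hat f)=k)\to1$.*

*(ii) There are centred, jointly normal $G_1,\dots,G_k$, with $\operatorname{Var}(G_j)/s_j^2\to1$ uniformly, such that*

$$\max_j\frac{|\hat\tau_j-\tau_j-G_j|}{s_j}=O_P(n^{-\eta/2}).$$

*(iii) Every $g\in\mathbf F_k$ with $\|Hg-Hf\|_n\le n^{-1/2}\log n$ has exactly $k$ change points, and $|\tau_j(g)-\tau_j|\lesssim s_j$ for all $j$.*

The choice $\lambda_n=(\log n)^2/n$ works for all subcritical signals. The estimator uses no information on gaps or change sizes.

### 3.2 Lower bounds

Call $g=g_n$ *indistinguishable* from $f$ if $\|Hg-Hf\|_\infty=o(n^{-1/2})$. The Kullback–Leibler divergence between the two laws of the data, and hence their total variation distance, then tends to zero.

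**Theorem 3.3.** *For every $\gamma>0$ there is $g\in\mathbf F_k$, indistinguishable from $f$ and with exactly $k$ change points, such that*

$$|\tau_j(g)-\tau_j|\ \ge\ n^{-\gamma}\min(n^{-1/2},\delta^2)\,\beta_j^{-2}\qquad\text{for all }j .$$

For subcritical $f$, every exponent in Theorem 3.2 is therefore optimal. For supercritical $f$, the change point with $\beta_j=\delta$ can be moved by $n^{-\gamma}$, for any $\gamma>0$. The next result shows that the damage need not stay local.

**Theorem 3.4.** *Let $f$ be supercritical, with all $c_j$ of the same sign. Fix $\gamma>0$, an integer $q\ge1$, and any sequence $y_n\in\mathcal J(f_n)$. Then there is $g\in\mathbf F_{k-q}$, indistinguishable from $f$, which has no change point within $n^{-\gamma}$ of $y_n$.*

Thus no estimator of the number of change points is consistent at both $f$ and $g$. Further, consider a procedure that reports intervals claimed to contain a change point, with probability at most $\alpha$ of a false claim throughout $\mathbf F_k$. Under $f$, it reports an interval of length at most $n^{-\gamma}$ containing $y_n$ with probability at most $\alpha+o(1)$.

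The alternative in Theorem 3.4 need not satisfy Assumption C, and neither need those excluded by Theorem 3.2(iii). We make no claim about Theorem 3.4 for mixed signs, or about the estimator in the window $\delta=n^{-1/4+o(1)}$.

### 3.3 Examples

**Example 3.5** (An isolated change point). Take a Cauchy type kernel and $k=\lfloor\kappa\log n/\log\log n\rfloor$ with $0<\kappa<1/2$. Keep $\tau_1$ fixed, and place the other change points at spacing $(\log n)^{-2}$ around a different interior point. Let the first piece be zero and $c_j=M_0/k$. Stirling's formula gives

$$\beta_1=e^{-O(k)}=n^{-o(1)},\qquad \delta=e^{O(k)}k^k(\log n)^{-2k}=n^{-\kappa+o(1)}.$$

Hence $s_1=n^{-1/2+o(1)}$ for all these $\kappa$. For $\kappa<1/4$, least squares attains this rate. For $\kappa>1/4$, Theorem 3.4 excludes every polynomial rate. The exponent for $\tau_1$ drops from $1/2$ to $0$ because of a cluster at a fixed distance from it.

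**Example 3.6** (Relaxation time spectrum). With $y$ the logarithm of the relaxation time, the operator in Section 5.2 of Frick, Hohage, and Munk (2014) is

$$Hf(x)=\int_a^b\frac{x^2e^{2y}}{1+x^2e^{2y}}\,e^{cf(y)}dy,\qquad x\in[x_-,x_+]\subset(0,\infty).$$

It is of Cauchy type, with $u=-x^{-2}$ and $v=e^{2y}$. In normalized variables, $(1-w)^2/(1+w)^2=(v-1)/(v+1)$. This gives

$$\rho(y,z)=\tanh\frac{|h(y)-h(z)|}2,\qquad h(y)=\frac12\log\frac{1+x_+^2e^{2y}}{1+x_-^2e^{2y}} .$$

The convolution kernel $1/\cosh(x-y)$ is also of Cauchy type. Gaussian convolution, the Laplace transform, and the Gaussian product kernel on positive intervals are of exponential type.

## 4 Mapping properties and the critical number of change points

We absorb factors depending only on $y$ into $\mathrm L$, and change signs so that $\partial_1\mathrm L>0$ and $w$ increases. A function on the unit disc is identified with its composition with $w$. Analytic functions are taken to be real on the real axis.

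**Proposition 4.1.** *In a suitable normalization of this kind, the following hold.*

*(i) $\varphi(x,y)=K_x(w(y))$, where $K_x$ is analytic in the unit disc and $|K_x(\zeta)|\lesssim(1-|\zeta|)^{-1}$.*

*(ii) If $A$ is analytic with $|A|\le1$ on the closed disc, then $|\int A\,d\mu|\lesssim\|\Phi\mu\|_n+n^{-2}\|\mu\|$.*

*(iii) There is a linear space $\mathcal P$ of dimension $O(\log n)$ such that every $\Phi\mu$ is uniformly within $n^{-3}\|\mu\|$ of $\mathcal P$. Moreover, $\|\Phi\mu\|_n=(1+o(1))\|\Phi\mu\|_s+O(n^{-3}\|\mu\|)$.*

Let $\mathsf K(r)=\int_0^{\pi/2}(1-r^2\sin^2t)^{-1/2}dt$, and define

$$k^*=\frac{\mathsf K(r)}{2\pi\,\mathsf K(\sqrt{1-r^2})}\log n,\qquad r=\rho(a,b), \tag{4.1}$$

for the Cauchy type. For the exponential type, put $k^*=\log n/(4\log\log n)$.

**Theorem 4.2.** *Fix $\epsilon\in(0,1)$. Every signal satisfying Assumption C with $k\ge(1+\epsilon)k^*$ is supercritical. For every sequence $1\le k\le(1-\epsilon)k^*$, there is a subcritical signal satisfying Assumption C.*

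In Example 3.6, put $\Delta=h(b)-h(a)$. This is smaller than both $b-a$ and $\log(x_+/x_-)$. The standard expansion of $\mathsf K$ gives

$$\frac{k^*}{\log n}=\frac{\Delta+\log4}{2\pi^2}+o(1)\qquad(\Delta\to\infty).$$

A wide frequency window thus supports about $0.117\log n$ kinks per decade. Prior knowledge that the spectrum has at most $k$ kinks does not raise this limit.

---

# Supplementary Material

Sections S1 and S2 use Proposition 4.1, which is proved independently in Section S3.

## S1 Proofs of Proposition 3.1 and Theorems 3.2 and 3.3

### S1.1 Some technical lemmata

Put $T=\mathcal J(f)$. Choose $\ell=\ell_n\to0$ with $\ell\gtrsim1$ and $\rho(\tau_i,\tau_{i+1})\ge5\ell$ for $0\le i\le k$. For a multiset $Z\subset[a,b]$, always with $O(k)$ elements, define

$$p_Z(\zeta)=\prod_{z\in Z}(\zeta-w(z)),\qquad Q_Z(\zeta)=\prod_{z\in Z}(1-w(z)\zeta),\qquad B_Z=\frac{p_Z}{Q_Z},$$

$$\omega_Z(y)=\prod_{z\in Z}\max(\rho(y,z),\ell),\qquad \omega=\omega_T^2 .$$

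Thus $\omega(\tau_j)=\ell^2\beta_j^2$. Write $Z\preceq Z'$ if $\sharp(Z\cap J)\le\sharp(Z'\cap J)+C$ for all intervals $J$, and $Z\sim Z'$ if this holds in both directions. Sums such as $2T=T+T$ count multiplicities.

**Lemma S1.1.**

*(i) If $Z\preceq Z'$, then $\omega_Z\gtrsim\omega_{Z'}$. If $Z\sim Z'$, then $c\le|Q_Z/Q_{Z'}|\le C$ on the closed disc.*

*(ii) The function $\log\omega_Z$ has Lipschitz constant $\lesssim1$, and $|B_Z|+|B_Z'|\lesssim\omega_Z$ on $[a,b]$. If at most $C$ points of $Z$ are within $\rho$-distance $\ell$ of $y$, as is the case for $Z\preceq2T$, then*

$$|B_Z(y)|\gtrsim\omega_Z(y)\min(1,\operatorname{dist}(y,Z))^C.$$

*(iii) For $\emptyset\ne S\subset T$ and $y\in[a,b]$, there is $\tau\in S$ such that $\omega_S\lesssim\omega_S(y)$ on the segment from $y$ to $\tau$. In particular $\omega\gtrsim\delta^2$ everywhere, and $\omega\lesssim\beta_j^2$ on one of the two gaps adjacent to $\tau_j$.*

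*(iv) If $\emptyset\ne U\subset T$ and $\sharp X\le\sharp U$, then $\omega_X(\tau)\gtrsim\omega_U(\tau)$ for some $\tau\in U$.*

*Proof.* (i) Since $\rho$-balls are intervals, the first claim follows from

$$-\log\omega_Z(y)=\int_\ell^1\sharp\{z\in Z:\rho(y,z)\le t\}\,\frac{dt}t .$$

For the second, integrate $\log|1-w(z)\zeta|$ by parts against the difference of the counting measures.

(ii) Apply the product rule, using $\ell\gtrsim1$ and $\sharp Z\lesssim1$. In the last claim, at most $C$ factors of $|B_Z|$ and $\omega_Z$ differ.

(iii) Choose $t\gtrsim1$ such that $\omega_S$ changes by a factor of at most two over distance $t$. If $\operatorname{dist}(y,S)\le t$, take a nearest point of $S$. Otherwise note that

$$\log|B_S|=\sum_{\tau\in S}\log\tanh|\operatorname{artanh}w-\operatorname{artanh}w(\tau)|$$

is concave in $\operatorname{artanh}w$ between consecutive points of $S$. Outside the convex hull of $S$, it decreases towards $S$. Hence $|B_S|\le|B_S(y)|$ between $y$ and some neighbouring $\tau\in S$. Part (ii) gives the claim up to distance $t$ from $\tau$, and the choice of $t$ gives the rest.

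The two consequences follow by taking $S=T$, and $S=T\setminus\{\tau_j\}$ with $y=\tau_j$. The second is trivial for $k=1$.

(iv) Deleting one point of $X$ costs at most a factor $\ell$, so assume $\sharp X<\sharp U$. Let $\Sigma(\zeta)=\sum_{\tau\in U}a_\tau/(\zeta-w(\tau))$ be the sum of the principal parts of $B_X/B_U$ in the disc. Then $B_X-\Sigma B_U$ has at least $\sharp U$ zeros there. By Rouché's theorem, $|\Sigma|<1$ cannot hold on the whole unit circle. Thus $\sum|a_\tau|\ge1-r_0$. Finally, $|a_\tau|\le\omega_X(\tau)/\omega_U(\tau)$. □

**Lemma S1.2.** *Let $S\subset T$, $Z\sim2S$ and $N=\sharp Z\ge1$.*

*(i) The function $A=p_Z/Q_S^2$ satisfies $c|B_Z|\le|A|\le C|B_Z|$ on the closed disc, and $|A|+|A'|\lesssim\omega_S^2$ on $[a,b]$.*

*(ii) The divided difference of $Q_S^2K_x$ at the nodes $w(Z)$ is $\lesssim1$ in modulus. If $P$ is the interpolating polynomial of degree less than $N$, then $E=K_x-P/Q_S^2$ satisfies $|E|+|E'|\lesssim\omega_S^2$ on $[a,b]$.*

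*Proof.* Part (i) follows from Lemma S1.1(i),(ii) and Cauchy's estimate for $Q_Z/Q_S^2$.

For small $c$, we have $|B_Z|\ge1/2$ and $|K_x|\lesssim1$ on the circle $|\zeta|=1-c/N$. Hence $|K_x/A|\lesssim1$ there. By Hermite's formulae on this circle, the divided difference equals $(2\pi i)^{-1}\oint K_x/A\,d\zeta$, and

$$E(w)=\frac{A(w)}{2\pi i}\oint\frac{K_x(\zeta)}{A(\zeta)(\zeta-w)}\,d\zeta .$$

Both bounds follow. □

### S1.2 Local coordinates

We describe functions $f_\xi$ near $f$ by vectors $\xi\in\mathbb R^d$.

* For $m=0$, the coordinates are the increments of the $k+1$ levels and of the $k$ change points.
* For $m=1$, they are the increments of each of the $k+1$ lines at the two ends of its gap. The kinks of $f_\xi$ are the intersections of consecutive lines.

Let $e_\xi$ be the function that equals the increment of the $i$th piece on the $i$th gap. Let $D_j\xi$ be the increment of $\tau_j$ if $m=0$, and $-[e_\xi](\tau_j)/c_j$ if $m=1$, where $[\cdot]$ denotes the jump. If $|\xi|_\infty\le n^{-\gamma}$ for a fixed $\gamma>0$, then $f_\xi\in\mathbf F_k$ has $k$ change points and

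$$|\tau_j(f_\xi)-\tau_j-D_j\xi|\lesssim|\xi|_\infty|D_j\xi| . \tag{S1}$$

The linearization of $\mathrm L(f_\xi)\,dy$ at zero is a measure $\mu_\xi=\sum_\iota\xi_\iota\mu_\iota$. With $W_0=\partial_1\mathrm L(f)$, the measures $\mu_\iota$ are as follows.

* For $m=0$, they are $W_0\,dy$ on each gap, and an atom of mass $-[\mathrm L(f)](\tau_j)$ at each $\tau_j$.
* For $m=1$, they are $W_0\,l\,dy$ on each gap, where $l$ is either of the two linear functions with end values $0$ and $1$.

Let $\omega_\iota$ be the maximum of $\omega$ on the support of $\mu_\iota$, and put $|\xi|_\omega=\max_\iota\omega_\iota|\xi_\iota|$. Then

$$|\xi|_\infty\lesssim\delta^{-2}|\xi|_\omega,\qquad|D_j\xi|\lesssim\beta_j^{-2}|\xi|_\omega . \tag{S2}$$

Let $\mathcal R=\{P/Q_T^2:\deg P\le d-1\}$, and let $\operatorname{lead}(P/Q_T^2)$ be the coefficient of $\zeta^{d-1}$ in $P$. For a measure $\nu$, define

$$\|\nu\|_*=\sup\Big\{\int\psi\,d\nu:\ \psi\in C^1[a,b],\ |\psi|+|\psi'|\le\omega\Big\}.$$

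Let $\|\nu\|_{\mathcal R}$ be the same supremum restricted to those $\psi\in\mathcal R$ with $|\psi|\le1$ on the disc.

**Lemma S1.3.**

*(i) $|\xi|_\omega\lesssim\|\mu_\xi\|_{\mathcal R}\le\|\mu_\xi\|_*\lesssim|\xi|_\omega$.*

*(ii) If $\nu$ annihilates all $A\in\mathcal R$ with $\operatorname{lead}A=0$, then $\|\Phi\nu\|_\infty\lesssim\|\nu\|_*$.*

*(iii) There is $\xi^\circ$ with $|\xi^\circ|_\omega\lesssim1$, $\|\Phi\mu_{\xi^\circ}\|_\infty\lesssim1$, and $|D_j\xi^\circ|\gtrsim\beta_j^{-2}$ for all $j$.*

*Proof.* (i) Only the first inequality needs proof. For each $\iota$, choose $0\neq A_\iota\in\mathcal R$ annihilating the other $d-1$ basis measures.

For $m=0$, it vanishes at each annihilated atom and inside each annihilated gap. For $m=1$, it vanishes once inside the gap of $\mu_\iota$ and twice inside every other gap. These $d-1$ zeros form a set $Z_\iota\sim2T$ and exhaust the degree. We may therefore take $A_\iota=p_{Z_\iota}/Q_T^2$.

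Suppose that $\mu_\iota$ lives on a gap. By Lemmas S1.1 and S1.2(i), $|A_\iota|\gtrsim\omega_\iota$ on a subinterval of that gap of length $\gtrsim1$. For $m=0$, $A_\iota$ has constant sign on the gap, so $|\int A_\iota\,d\mu_\iota|\gtrsim\omega_\iota$. For $m=1$, let $z$ be its zero in the gap. Expanding $y-z$ in the two linear basis functions gives

$$(b-a)\Big|\int A_\iota\,d\mu_\iota\Big|\ge\int_{\rm gap}W_0|A_\iota|\,|y-z|\,dy\gtrsim\omega_\iota .$$

In both cases $\omega_\iota|\xi_\iota|\lesssim|\int A_\iota\,d\mu_\xi|\lesssim\|\mu_\xi\|_{\mathcal R}$.

For the atom at $\tau_j$, test with $B_{T\setminus\{\tau_j\}}^2\in\mathcal R$. This function and its derivative are $\lesssim\omega$ in modulus. It equals $\beta_j^2$ at $\tau_j$ and vanishes at the other atoms. The contributions of the gaps have just been bounded, so the claim follows.

(ii) Apply Lemma S1.2(ii) with $S=T$ and $Z=Z_\iota$.

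(iii) By (i), the pairing of $\mathcal R$ with $\{\mu_\xi\}$ is nondegenerate. Define $\xi^\circ$ by $\int A\,d\mu_{\xi^\circ}=\operatorname{lead}A$ for $A\in\mathcal R$. For $A=P/Q_T^2$, the maximum principle for $\zeta^{-m}P/p_T^2$ outside the disc gives $|\operatorname{lead}A|\le\max_{|\zeta|=1}|A|$. The first two bounds now follow from (i) and (ii).

Testing with $A_\iota$ gives $|\xi_\iota^\circ|\gtrsim1/\omega_\iota$, which settles the case $m=0$.

For $m=1$, the function $e_{\xi^\circ}$ is orthogonal, with a positive weight, to all polynomials in $w$ of degree at most $d-2$. It thus changes sign at least $d-1$ times, so its $d$ end values alternate in sign. Hence $|[e_{\xi^\circ}](\tau_j)|$ is the sum of the moduli of the two adjacent coordinates. By Lemma S1.1(iii), one of these is $\gtrsim\beta_j^{-2}$. □

Define $F(\xi)\in\mathbb R^d$ by requiring that $(\mathrm L(f_\xi)-\mathrm L(f))\,dy-\mu_{F(\xi)}$ annihilate $\mathcal R$. The map $F$ is continuous.

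**Lemma S1.4.** *Fix $\gamma>0$. For $|\xi|_\infty\le n^{-\gamma}$,*

$$|F(\xi)-\xi|_\omega+\|Hf_\xi-Hf-\Phi\mu_{F(\xi)}\|_\infty\lesssim|\xi|_\infty|\xi|_\omega, \tag{S3}$$

$$|\xi|_\omega\lesssim\|Hf_\xi-Hf\|_n+n^{-2}. \tag{S4}$$

*Every $\chi$ with $|\chi|_\omega\le n^{-\gamma}\delta^2$ equals $F(\xi)$ for some $\xi$ with $|\xi|_\omega\le2|\chi|_\omega$.*

*Proof.* Let $\nu=(\mathrm L(f_\xi)-\mathrm L(f))\,dy-\mu_\xi$. We first show that $\|\nu\|_*\lesssim|\xi|_\infty|\xi|_\omega$.

Changing the pieces on the original gaps leaves a Taylor remainder $O(e_\xi^2)$, which obeys this bound. Next, $\tau_j$ moves by a distance $t_j$ with $t_j\lesssim|\xi|_\infty$ and $\omega(\tau_j)t_j\lesssim|\xi|_\omega$. Over this distance $\omega\le2\omega(\tau_j)$.

For $m=1$, the two lines differ by $O(t_j)$ there, which contributes $O(\omega(\tau_j)t_j^2)$. For $m=0$, replacing the integral over this interval by the corresponding atom costs $O(\omega(\tau_j)t_j|\xi|_\infty)$, because $|\psi|+|\psi'|\le\omega$. This proves the bound on $\nu$.

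The measure $\nu-\mu_{F(\xi)-\xi}$ annihilates $\mathcal R$, so Lemma S1.3(i),(ii) give (S3). By Lemma S1.3(i) and Proposition 4.1(ii), $|F(\xi)|_\omega$ obeys the bound in (S4). Together with (S3), this proves (S4).

Finally, (S2) and (S3) show that $\xi\mapsto\chi+\xi-F(\xi)$ maps the ball $|\xi|_\omega\le2|\chi|_\omega$ into itself. Apply Brouwer's theorem. □

*Proof of Proposition 3.1.* If $\delta\ge n^{-1/2}$, then $\|\mu_\xi\|\lesssim n|\xi|_\omega$ by (S2). The error terms in Proposition 4.1 can therefore be absorbed, and Lemma S1.3(i) gives

$$|\xi|_\omega\lesssim\|\Phi\mu_\xi\|_n=(1+o(1))\|\Phi\mu_\xi\|_s . \tag{S5}$$

Thus $V$ is nonsingular, and

$$s_j=\frac{\sigma}{\sqrt n}\,\sup_{\xi\neq0}\frac{|D_j\xi|}{\|\Phi\mu_\xi\|_s}.$$

The upper bound follows from (S2) and (S5). For the lower bound, take $\xi=\xi^\circ$. □

*Proof of Theorem 3.3.* Put $t=n^{-\gamma/2}\min(n^{-1/2},\delta^2)$. Lemma S1.4 provides $\xi$ with $F(\xi)=t\xi^\circ$, $|\xi|_\omega\lesssim t$ and $|\xi|_\infty\lesssim n^{-\gamma/2}$. By (S3),

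$$\|Hf_\xi-Hf\|_\infty\lesssim t,\qquad|\xi-t\xi^\circ|_\omega\lesssim n^{-\gamma/2}t .$$

Hence (S1), (S2) and Lemma S1.3(iii) give $|\tau_j(f_\xi)-\tau_j|\gtrsim t\beta_j^{-2}$. Take $g=f_\xi$. □

### S1.3 Consistency

The next lemma excludes competitors whose change points are placed arbitrarily.

**Lemma S1.5.** *Let $f$ be subcritical and fix $\gamma\in(0,1)$. If $g\in\mathbf F_k$ and $\|Hg-Hf\|_n\le n^{-\gamma}\delta^2$, then $g=f_\xi$, where $|\xi|_\infty$ is at most a fixed negative power of $n$. In particular, (S4) applies.*

*Proof.* Let $T'=\mathcal J(g)$. Choose a set $Z$ of sign changes of $g-f$, so that $(g-f)B_Z$ has one sign. At most one point is needed for each piece of $g-f$, so $Z\preceq T+T'$. Since $\mathrm L$ increases in its first argument, Proposition 4.1(ii) gives

$$\int|g-f|\,|B_Z|\,dy\le C\Big|\int(\mathrm L(g)-\mathrm L(f))B_Z\,dy\Big|\lesssim n^{-\gamma}\delta^2 . \tag{S6}$$

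The $\rho$-balls of radius $2\ell$ about the points of $T$ are disjoint. Let $U\subset T$ be the set of centres whose ball misses $T'$. Pick one point of $T'$ in each other ball, and let $X$ be the rest of $T'$. Then $\sharp X\le\sharp U$ and $Z\preceq T+(T\setminus U)+X$. Therefore

$$\omega_Z\gtrsim\omega\,\omega_X/\omega_U .$$

Suppose that $U\ne\emptyset$. By Lemma S1.1(iii),(iv), some $\tau\in U$ has $\omega_Z(\tau)\gtrsim\delta^2$. This bound persists on an interval $J$ of length $\gtrsim1$ centred at $\tau$, which we take inside the ball of radius $\ell$.

On $J$, the function $g$ is a single piece, whereas $f$ has a change of size $\gtrsim1$. So $|g-f|\gtrsim1$ on a subinterval of length $\gtrsim1$. The ball of radius $2\ell$ about $\tau$ contains only $O(1)$ points of $Z$. By Lemma S1.1(ii), $|B_Z|\gtrsim\delta^2$ on a further subinterval of length $\gtrsim1$. This contradicts (S6).

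Thus $U=X=\emptyset$, and $g$ has exactly one change point in each ball. Now $Z\preceq2T$, so $|B_Z|\gtrsim\delta^2\min(1,\operatorname{dist}(\cdot,Z))^C$. Splitting the integral at distance $t<1$ from $Z$, we obtain from (S6)

$$\|g-f\|_{L^1}\lesssim t+t^{-C}n^{-\gamma}.$$

Hence $\|g-f\|_{L^1}\le n^{-\gamma'}$ for some fixed $\gamma'>0$.

Corresponding pieces of $f$ and $g$ overlap on intervals of length $\gtrsim1$, so their coefficients differ by $\lesssim n^{-\gamma'}$. The same then holds for the change points. For $m=0$ this is because $|g-f|\gtrsim1$ between corresponding change points. For $m=1$ it is because they are intersections of the pieces. □

*Proof of Theorem 3.2(i),(iii).* Part (iii) follows from Lemma S1.5, (S1), (S2) and Proposition 3.1.

With probability tending to one, $\|\varepsilon\|_n\le2\sigma$ and the projection of $\varepsilon$ onto $\mathcal P$ has squared empirical norm at most $C\log n/n$. We work on this event from now on. By Proposition 4.1(iii), all measures $\mu$ satisfy

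$$|\langle\varepsilon,\Phi\mu\rangle_n|\le C\sqrt{\log n/n}\,\|\Phi\mu\|_n+Cn^{-3}\|\mu\| . \tag{S7}$$

Let $\hat k=\sharp\mathcal J(\hat f)$. Comparing the criterion at $\hat f$ and at $f$ gives

$$\tfrac12\|H\hat f-Hf\|_n^2+\lambda_n(\hat k-k)\le C\log n/n . \tag{S8}$$

Thus $\hat k\le k$ and $\|H\hat f-Hf\|_n^2\lesssim\lambda_n\le n^{-3\eta}\delta^4$. By Lemma S1.5, $\hat f=f_{\hat\xi}$ for some $\hat\xi$, and $\hat k=k$. □

### S1.4 Asymptotic normality

*Proof of Theorem 3.2(ii).* By (S8) and (S4), both $\|H\hat f-Hf\|_n$ and $|\hat\xi|_\omega$ are $\lesssim n^{-1/2}$.

Let $\xi^*$ minimize $\|\varepsilon-\Phi\mu_\xi\|_n$, and put $G_j=D_j\xi^*$. These variables are centred and jointly normal, and (S5) gives $\operatorname{Var}(G_j)/s_j^2\to1$ uniformly. By (S5) and (S7),

$$|\xi^*|_\omega\lesssim\|\Phi\mu_{\xi^*}\|_n\lesssim n^{-1/2}.$$

Since $n^{-1/2}\le n^{-2\eta}\delta^2$, Lemma S1.4 yields $\tilde\xi$ with $F(\tilde\xi)=\xi^*$ and $|\tilde\xi|_\omega\lesssim n^{-1/2}$.

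For $\xi\in\{\hat\xi,\tilde\xi\}$, the remainder $Hf_\xi-Hf-\Phi\mu_{F(\xi)}$ is the image of a measure of total variation $\lesssim1$. By (S3), its supremum norm is $\lesssim n^{-1}\delta^{-2}\le n^{-1/2-2\eta}$. Also $\|\Phi\mu_{F(\xi)}\|_n\lesssim n^{-1/2}$. Using (S7) and Pythagoras' theorem,

$$\|Y-Hf_\xi\|_n^2=\|\varepsilon-\Phi\mu_{\xi^*}\|_n^2+\|\Phi\mu_{F(\xi)-\xi^*}\|_n^2+O(n^{-1-2\eta+o(1)}).$$

The left side is no larger at $\hat\xi$ than at $\tilde\xi$. Hence $\|\Phi\mu_{F(\hat\xi)-\xi^*}\|_n\lesssim n^{-1/2-\eta}$. By (S5) and (S3), $|\hat\xi-\xi^*|_\omega\lesssim n^{-1/2-\eta}$. Finally, (S1), (S2) and Proposition 3.1 give $|\hat\tau_j-\tau_j-G_j|\lesssim n^{-\eta}s_j$. □

## S2 Proof of Theorem 3.4

By symmetry, assume $c_j>0$. Let $\pi=f^{(m+1)}$ be the positive measure with masses $c_j$ at $\tau_j$. Since $\delta\ge\ell^k$, supercriticality forces $k\to\infty$. We first save change points, and then spend them near $y_n$.

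**Lemma S2.1.** *For every fixed $q\ge1$ there is $g\in\mathbf F_{k-q}$ with $\|Hg-Hf\|_\infty\lesssim\delta^2$. It can be chosen with $g^{(m)}$ increasing and with the bound $M_0$ in place of $M$.*

*Proof. Step 1: choice of the points to discard.* There is $S\subset T$ with $k_0=k-q$ elements such that

$$\omega_S(\tau)\lesssim\delta\qquad\text{for }\tau\in T\setminus S. \tag{S9}$$

To see this, first discard a point $\tau^*$ attaining $\delta$. As long as only boundedly many points have been discarded, the remaining set $S$ satisfies $\omega_T\le\omega_S\lesssim\omega_T$. Lemma S1.1(iii), with $y=\tau^*$, then supplies another $\tau\in S$ with $\omega_T(\tau)\lesssim\delta$. Discard it and repeat.

*Step 2: a nonlinear quadrature.* Let $W$ be measurable, with values between two fixed positive constants. Call $\Psi$ a *$W$-primitive* of a continuous function $A$ if $\Psi^{(m)}$ is absolutely continuous and $\Psi^{(m+1)}=WA$. Then $A$ has a zero strictly between any two zeros of $\Psi^{(m)}$.

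Put $N=2k_0-m-1$. Let $\mathcal U_W$ be the space of all $W$-primitives of the functions $P/Q_S^2$ with $\deg P<N$. It has dimension $2k_0$. By Rolle's theorem its nonzero elements have fewer than $2k_0$ zeros, so it is a Chebyshev space.

We use the following classical result (Karlin and Studden (1966, Chapter II, Sections 2–3)). *For a Chebyshev space of dimension $2k_0$ on $[a,b]$ and a positive measure with more than $k_0$ atoms in $(a,b)$, there is a positive measure consisting of exactly $k_0$ atoms in $(a,b)$ with the same integrals over that space.* Denote this measure, for $\mathcal U_W$ and $\pi$, by $\pi_W$.

It is the only representing measure with at most $k_0$ atoms, because a nonzero signed measure on at most $2k_0$ points cannot annihilate $\mathcal U_W$. By compactness, $W\mapsto\pi_W$ is therefore continuous from $L^1$ to the weak topology.

Let $\mathcal C$ be the compact convex set of positive measures on $[a,b]$ with the same moments of order at most $m$ as $\pi$. For $\pi'\in\mathcal C$, let $g$ solve $g^{(m+1)}=\pi'$ with the initial values of $f$ at $a$, and put

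$$W(y)=\int_0^1\partial_1\mathrm L\big(f(y)+t(g(y)-f(y)),y\big)\,dt .$$

The map $\pi'\mapsto\pi_W$ is continuous from $\mathcal C$ to itself. By the Schauder–Tychonoff theorem it has a fixed point. From now on $\pi'$, $g$ and $W$ refer to this fixed point.

The function $g$ has $k_0$ change points, $g(a)=f(a)$, and $g^{(m)}$ increases between the same end values as $f^{(m)}$. So $g$ obeys the bound $M_0$. Since $\mathrm L(g)-\mathrm L(f)=W(g-f)$, integration by parts gives, for any $W$-primitive $\Psi$ of $A$,

$$\int A\,(\mathrm L(g)-\mathrm L(f))\,dy=(-1)^{m+1}\int\Psi\,d(\pi'-\pi). \tag{S10}$$

*Step 3: a majorant.* Let $X\subset(a,b)$ have $k_0$ points. Say that a $W$-primitive $\Psi$ of $A$ *vanishes doubly* on $X$ if $\Psi=A=0$ there ($m=0$), or $\Psi=\Psi'=0$ there ($m=1$). Rolle's theorem then gives a set $Z\sim2X$ of $N$ distinct zeros of $A$ in the convex hull of $X$. If $\Psi$ has a further zero, it gives a set $Z\sim2X$ of $N+1$ distinct zeros.

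In particular, only the zero element of $\mathcal U_W$ vanishes doubly on $X$. Thus, for each analytic $K$, there are a unique $P$ of degree less than $N$ and a unique $W$-primitive $\Psi[K,X]$ of $K-P/Q_S^2$ that vanishes doubly on $X$. It is linear in $K$.

Let $\Psi_X=\Psi[\zeta^N/Q_S^2,X]$. This is a $W$-primitive of $p_Z/Q_S^2$, with $Z$ the $N$ zeros above. These exhaust the degree, so $\Psi_X$ has no zero outside $X$. It does not change sign at a point of $X$, since $p_Z$ has a simple zero there if $m=0$ and no zero if $m=1$. It is positive to the right of $X$. Hence $\Psi_X>0$ off $X$.

For $y\notin S$, put $t=\Psi[K_x,S](y)/\Psi_S(y)$. Then $\Psi[K_x,S]-t\Psi_S$ has the additional zero $y$. So $Q_S^2K_x$ agrees with $t\zeta^N$ plus a polynomial of lower degree on a set $Z\sim2S$ of $N+1$ points. Therefore $t$ is the divided difference in Lemma S1.2(ii), and

$$|\Psi[K_x,S]|\lesssim\Psi_S\qquad\text{on }[a,b]. \tag{S11}$$

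*Step 4: the error.* Let $X$ be the support of $\pi'$. Since $\Psi_S-\Psi_X\in\mathcal U_W$,

$$\int\Psi_S\,d(\pi'-\pi)=\int\Psi_X\,d(\pi'-\pi)=-\int\Psi_X\,d\pi\le0 .$$

By (S10), $\mathrm L(g)-\mathrm L(f)$ annihilates every $P/Q_S^2$ with $\deg P<N$. Hence (S10) and (S11) give

$$|Hg(x)-Hf(x)|=\Big|\int\Psi[K_x,S]\,d(\pi'-\pi)\Big|\lesssim\int\Psi_S\,d\pi=\sum_{\tau_j\notin S}c_j\Psi_S(\tau_j).$$

By (S9) and Lemma S1.1(iii), each $\tau_j\notin S$ is joined to a point of $S$ by a segment on which $\omega_S\lesssim\delta$. On this segment $|\Psi_S^{(m+1)}|\lesssim\delta^2$, by Lemma S1.2(i). Integrating from the double zero gives $\Psi_S(\tau_j)\lesssim\delta^2$. □

*Proof of Theorem 3.4.* Fix an integer $p>1/\gamma$ and put $h=n^{-1/p}$. Take $g$ from Lemma S2.1 with $q+2+3p$ in place of $q$. Since $\delta^2\le n^{-1/2-2\eta}$, it is indistinguishable from $f$. Note that $[y_n-h,y_n+h]\subset(a,b)$.

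Let $\kappa\in(0,1/2)$ be a small constant. Move the mass of $g^{(m+1)}$ in $(y_n-\kappa h,y_n+\kappa h)$ to the two end points, preserving total mass and mean. The resulting function $\tilde g$ still obeys the bound $M_0$. It differs from $g$ only on this interval, and by $O(h^m)$.

Fix nonzero, nonnegative boxes ($m=0$) or hats ($m=1$) $b_1,\dots,b_p$, with disjoint, ordered supports in $[1/2,1]$ and $\|b_i^{(m)}\|_\infty\le1$. For $|\alpha|_\infty\le M-M_0$, put

$$g_\alpha(y)=\tilde g(y)+h^m\sum_{i=1}^p\alpha_i\,b_i\big((y-y_n)/h\big).$$

Then $g_\alpha\in\mathbf F_{k-q}$, and it has no change point at distance less than $\kappa h$ from $y_n$. For large $n$ we have $\kappa h>n^{-\gamma}$. We choose $\alpha$ so that

$$\int(y-y_n)^l\,(\mathrm L(g_\alpha)-\mathrm L(g))\,dy=0,\qquad l=0,\dots,p-1. \tag{S12}$$

After rescaling, these equations read $\Gamma(\alpha)\alpha=e$. Here $e=O(\kappa)$ does not depend on $\alpha$, and

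$$\Gamma_{li}(\alpha)=\int t^l\,b_i(t)W_\alpha(t)\,dt,$$

where $W_\alpha$ is an average of values of $\partial_1\mathrm L$ and lies between two fixed positive constants.

The determinant of $\Gamma(\alpha)$ is the integral of a Vandermonde determinant against $\prod_ib_i(t_i)W_\alpha(t_i)$. It is thus bounded below, uniformly in $n$, $\kappa$ and $\alpha$. For small $\kappa$, the continuous map $\alpha\mapsto\Gamma(\alpha)^{-1}e$ sends the cube $|\alpha|_\infty\le M-M_0$ into itself. Brouwer's theorem gives a solution of (S12).

Taylor expansion of $\varphi(x,\cdot)$ at $y_n$ now yields $\|Hg_\alpha-Hg\|_\infty=O(h^p)=O(1/n)$. So $g_\alpha$ is the required alternative. □

## S3 Proofs of Proposition 4.1 and Theorem 4.2

*Proof of Proposition 4.1.* (i) For the Cauchy type, $1/(v-u)=2w/(1-2uw+w^2)$. Writing $u(x)=\cos\theta$, we may take

$$K_x(\zeta)=\varphi_1(x)\frac{1-\zeta^2}{1-2\zeta\cos\theta+\zeta^2}=\varphi_1(x)\Big(1+2\sum_{l\ge1}\zeta^l\cos l\theta\Big).$$

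For the exponential type, take $K_x(\zeta)=\varphi_1(x)e^{Ru(x)\zeta}$ and note that $e^R=n^{o(1)}$. Reversing the sign of $w$ affects none of the assertions.

(iii) Let $\mathcal P=\{\varphi_1\cdot(P\circ u):\deg P\le C\log n\}$. Truncating the series for $K_x$ gives the approximation.

For $G\in\mathcal P$, expansion in Legendre polynomials gives $\|G\|_\infty\le C\log n\,\|G\|_s$. Since $P^2$ has $O(\log n)$ monotone pieces, $G^2$ has total variation at most $C(\log n)^3\|G\|_s^2$. Integration by parts and Assumption B give $\|G\|_n=(1+o(1))\|G\|_s$. This proves (iii), and also

$$\|\Phi\mu\|_\infty\lesssim\|\Phi\mu\|_n+n^{-3}\|\mu\|. \tag{S13}$$

(ii) For the Cauchy type, Poisson's formula gives

$$\int A\,d\mu=\frac1\pi\int_0^\pi\frac{\Phi\mu}{\varphi_1}\big(u^{-1}(\cos\theta)\big)\operatorname{Re}A(e^{i\theta})\,d\theta,$$

and (S13) applies.

For the exponential type, let $N=\lceil4R\rceil$. Then $N!$ and $R^N$ are $n^{4+o(1)}$, while $C^N=n^{o(1)}$. With $m_l=\int v^l\,d\mu$, the polynomial $\sum_{l\le N}m_lu^l/l!$ is bounded on $[-1,1]$ by $E=C\|\Phi\mu\|_\infty+n^{-3}\|\mu\|$. Bernstein's growth inequality and Cauchy's estimate bound its coefficients by $(1+\sqrt2)^NE$. As $l!/R^l\le5^N$ for $l\le N$, we obtain

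$$\Big|\int w^l\,d\mu\Big|\lesssim E\qquad(l\le N).$$

The Taylor coefficients of $A$ are at most one in modulus, and $\sum_{l>N}|w|^l\le n^{-4+o(1)}$. Summing and using (S13) proves (ii). □

*Proof of Theorem 4.2. Cauchy type.* We use the Green equilibrium measure of the segment $w([a,b])$ in the unit disc (Saff and Totik (1997, Section II.5)). Pulled back to $[a,b]$, it is a probability measure $\pi_e$ with density at most $C((y-a)(b-y))^{-1/2}$, and

$$-\int\log\rho(y,z)\,d\pi_e(z)=\mathfrak m:=\frac\pi2\,\frac{\mathsf K(\sqrt{1-r^2})}{\mathsf K(r)}\qquad\text{for all }y\in[a,b].$$

Here $\mathfrak m$ is the modulus of the Grötzsch ring with parameter $r=\rho(a,b)$, and $k^*=\log n/(4\mathfrak m)$.

Since $\ell\to0$, truncating $\rho$ at $\ell$ changes the integral by $o(1)$, uniformly in $y$. By Lemma S1.1(iii),

$$\delta\lesssim\min\omega_T\le\exp\int\log\omega_T\,d\pi_e=e^{-k(\mathfrak m-o(1))}.$$

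This proves the first claim.

For the second, let $\tau_j$ be the $j/(k+1)$-quantile of $\pi_e$. The gaps are at least $ck^{-2}$, and every interval $J$ contains at most $k\pi_e(J)+2$ change points. The identity in the proof of Lemma S1.1(i) gives $-\log\omega_T\le k\mathfrak m+2\log(1/\ell)$. Hence $\delta\gtrsim e^{-k\mathfrak m}$, which is subcritical. Taking the first piece to be zero and $c_j=M_0/k$ ensures Assumption C.

*Exponential type.* Always $\delta\le(C/R)^{k-1}$. For equally spaced change points,

$$\beta_j\ge(j-1)!\,(k-j)!\,\Big(\frac{c}{kR}\Big)^{k-1}\ge(c'/R)^{k-1}.$$

Since $k^*=R/4$ and $R\log R=(1+o(1))\log n$, both claims follow. □
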